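# LOCATING p FACILITIES ON A TREE WITH NONLINEAR CONVEX POLYNOMIAL COSTS: QUASI-POLYNOMIAL, BUT NOT POLYNOMIAL UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

We consider the location of $p$ facilities anywhere on a tree network, with $p$ part of the input. Each node pays its weight times $g(d)$, where $d$ is the distance to its nearest facility and $g$ is a fixed rational polynomial that is convex and nondecreasing for $d\ge0$. Linear $g$ gives the $p$-median problem, which is solvable in polynomial time. We show that every problem in the class can be solved in quasi-polynomial time to a tolerance given in binary, and exactly when $g$ is quadratic. We then show that, under the Exponential Time Hypothesis, no nonlinear $g$ in the class admits a polynomial algorithm for this task, even with unit weights on trees whose paths have at most four arcs. Under that hypothesis, minimizing the sum of squared distances on a tree is therefore neither polynomially solvable nor NP-hard.

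---

Network location theory has long relied on the principle that trees are easy. The $p$-median, $p$-center and $p$-cent-dian problems are NP-hard on general networks, and all have polynomial algorithms on trees. Hooker (1986) built a general method for convex single-facility problems on the same principle: he cut the network into segments on which it behaves like a tree. It is natural to expect convex multiple-facility problems to be tractable as well, at least when the whole network is a tree. The first case to try is the sum of squared distances, Hooker's center-of-gravity cost.

We show that this expectation fails if the Exponential Time Hypothesis holds, and that it fails for every nonlinear, convex, nondecreasing polynomial cost. NP-hardness cannot be the explanation, because we also solve these problems in quasi-polynomial time. They lie strictly between the two usual categories.

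The difficulty comes from a single facility sliding along a single arc. Its position affects how the other facilities should be divided among the branches of the tree, and that division is a knapsack problem with small item sizes. Optimizing the position subtracts one square from the knapsack objective. We prove that one square is enough to encode a Boolean formula in a tree of subexponential size.

Section 1 states the problem and the main theorem and reviews earlier work. Section 2 gives the algorithm. Sections 3, 4 and 5 convert a formula to a knapsack problem with one squared term. Section 6 embeds the knapsack problem in a tree. Section 7 completes the lower bound and describes its consequences and limits.

## 1. The Problem and Its History

Let $G$ be the set of points of a tree with nodes $v_1,\dots,v_n$, where $n\ge2$. Arcs have positive rational lengths, and node $v_i$ has rational weight $w_i\ge0$. Write $d(X,v)$ for the distance from $v$ to the nearest point of $X\subseteq G$.

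A *cost polynomial* is a polynomial $g$ with rational coefficients that is convex and nondecreasing on $[0,\infty)$. We may suppose $g(0)=0$. For a fixed cost polynomial and a given $p\le n$, the problem is

$$z^*=\min_{X\subseteq G,\ 1\le |X|\le p} z(X),\qquad z(X)=\sum_{i=1}^n w_i\,g(d(X,v_i)). \tag{1}$$

The choice $g(d)=d^k$ covers the $L_k$ norm of the distances for each integer $k\ge1$.

Optimal locations can be irrational when $g$ has degree three or more. We therefore define the task $\mathrm{Loc}(g)$ as follows: given the tree, $p$ and a rational tolerance $\delta>0$, find a feasible $X$ with rational coordinates and $z(X)\le z^*+\delta$. All numbers, including $\delta$, are written in binary, and $\lambda$ denotes the length of the input. Algorithms are deterministic.

The *Exponential Time Hypothesis* (ETH) of Impagliazzo and Paturi (2001) asserts that, for some $\epsilon>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\epsilon\nu})$.

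**Theorem 1.** *Let $g$ be a cost polynomial.*

*(a) $\mathrm{Loc}(g)$ can be solved in time $n^{O(\log n)}\lambda^{O(1)}$. If $g$ has degree at most two, an exact optimum can be found within this bound.*

*(b) If $g$ has degree at least two and ETH holds, $\mathrm{Loc}(g)$ cannot be solved in time $\lambda^{o(\log\log\log\lambda)}$, and in particular not in polynomial time. This remains true when all weights are 1 and no path in the tree has more than four arcs.*

When $g$ is linear, some optimal solution consists of nodes (Hakimi 1965), and Kariv and Hakimi (1979) found one in polynomial time. Thus, under ETH, the linear cost polynomials are exactly the tractable ones.

Polynomial algorithms on trees are also known for the $p$-center (Kariv and Hakimi), the $p$-cent-dian (Tamir, Pérez-Brito and Moreno-Pérez 1998) and the multiple-facility $k$-centrum (Tamir 2001). Each of these problems has a small set of candidate points, a finite dominating set in the sense of Hooker, Garfinkel and Chen (1991). Once facilities are confined to nodes, Tamir (1996) handles arbitrary nondecreasing costs on a tree in $O(pn^2)$ operations. Corollary 2 below shows that under ETH this route is closed for nonlinear cost polynomials.

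Dearing, Francis and Lowe (1976) proved that distance is convex along the paths of a tree. It follows that the single-facility objective in (1) is convex along paths, so that its local minima are global. Hooker (1986) solved convex single-facility problems on all networks. His extension to $p$ facilities (1989) is an enumeration intended for small $p$. We know of no earlier classification of (1) on trees with nonlinear $g$ and variable $p$.

Part (a) applies the doubling argument that Gusfield (1980) used for parametric shortest paths. Part (b) is the main contribution, and its nearest relatives are results that count extreme solutions. Carstensen (1983) showed that parametric path problems, and knapsack problems with large sizes, can have superpolynomially many breakpoints. For small sizes, a polynomial bound would have followed from the $\tau$-conjecture for Newton polygons of Koiran et al. (2015), which has recently been disproved (arXiv:2612.49731). A large count defeats enumeration but does not exclude other algorithms. Our reduction addresses all algorithms and does not use these results.

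Three classical devices appear in the proof: multiplication by evaluation and interpolation (Toom 1963), sharing of information through a symmetric matrix (Blom 1985), and the use of strict convexity to force numbers to be equal (Behrend 1946).

## 2. A Solution Algorithm for Trees

Define the cost of a set $S$ of nodes to be $\min_{x\in G}\sum_{v_i\in S}w_i\,g(d(x,v_i))$.

**Lemma 1.** *$z^*$ is the least total cost of a partition of the nodes into at most $p$ subtrees.*

**Proof.** A partition yields a solution of no greater cost. Conversely, number the facilities of an optimal solution and assign each point of $G$ to the lowest-numbered facility nearest to it. If a point is assigned to $x$, so is every point between it and $x$. The points assigned to $x$ are therefore connected, and their nodes form a subtree. ∎

Root the tree, and let $T_v$ consist of $v$ and its descendants. For $1\le q\le p$, let $F(v,q)$ be the least cost of a partition of $T_v$ into at most $q$ subtrees.

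To compute $F(v,q)$, list $T_v$ in preorder as $u_1=v,u_2,\dots,u_k$. Suppose the part containing $v$ is served from the point $x(t)$ at distance $t$ along a given arc $A$ of $G$. Since $G$ is a tree, each $d(x(t),u_i)$ is linear in $t$. Form a digraph on the pairs $(i,r)$, with $1\le i\le k+1$ and $1\le r\le q$, having two kinds of edges.

* For $i\le k$, an edge from $(i,r)$ to $(i+1,r)$ keeps $u_i$ in the part containing $v$. Its cost is the weight of $u_i$ times $g(d(x(t),u_i))$.
* For $2\le i\le k$ and $1\le r'\le q-r$, an edge from $(i,r)$ to $(i+|T_{u_i}|,\,r+r')$ detaches $T_{u_i}$ and gives it $r'$ facilities. Its cost is $F(u_i,r')$.

Call a path *complete* if it runs from $(1,1)$ to some $(k+1,r)$. Complete paths correspond to choices of a subtree containing $v$ together with budgets for the detached subtrees. So $F(v,q)$ is the minimum cost of a complete path over all $A$ and $t$.

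**Lemma 2** (after Gusfield). *Let an acyclic digraph have $s\ge2$ vertices, no parallel edges and no path of more than $n$ edges. Let its edge costs be rational polynomials in $t$ of bounded degree. One can list $s^{O(\log n)}$ paths that include, for every $t$ in a given interval, a cheapest path between each pair of vertices joined by a path. The time is $s^{O(\log n)}$ times a polynomial in the length of the data.*

**Proof.** At stage $j$ we keep a subdivision of the interval. For each piece and each pair of vertices we record a path that is cheapest throughout the piece among paths of at most $2^j$ edges, if there is one. Stage 0 needs one piece.

Within a piece, each pair has at most $s$ candidates for the next stage, one for each middle vertex. Cut the piece wherever two distinct cost polynomials of candidates for the same pair take equal values. This makes $O(s^4)$ cuts, and on each new piece one candidate for each pair is always cheapest. The cuts are roots of rational polynomials of bounded degree, so they can be isolated and ordered in polynomial time. There are $\lceil\log_2n\rceil$ stages. ∎

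The algorithm performs the following steps for every node $v$, descendants first, and every $q\le p$.

**Step 1.** For each arc $A$, build the digraph using the stored values in place of $F(u_i,r')$, and apply Lemma 2.

**Step 2.** The cost of each listed complete path is convex in $t$. Minimize it over $A$ to within $\delta/p$ by bisection on the sign of its derivative.

**Step 3.** Store the least value found for $(v,q)$, with the corresponding partition and locations.

**Proof of Theorem 1(a).** Every stored value is the cost of an actual assignment of nodes to locations. By induction, the value stored for $(v,q)$ is at most $F(v,q)+q\delta/p$. At the root this gives the required solution by Lemma 1.

The derivatives in Step 2 do not involve stored values and are bounded by $2^{\lambda^{O(1)}}$. Hence polynomially many bisections suffice, and every location has polynomial length. So does every stored value, being a sum of at most $n$ node costs. The digraphs have $O(n^2)$ vertices, and the time bound follows from Lemma 2.

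If $g$ has degree at most two, Step 2 can be done exactly. It then has a rational minimizer of polynomial length that does not depend on the stored values. ∎

## 3. Strips, Channels and Agents

We turn to the lower bound. For numbers $s_i$ and an index set $I$, write $s(I)=\sum_{i\in I}s_i$. This section and the next two prove the following result.

**Theorem 2.** *From a 3-CNF formula in $\nu$ variables one can compute, in time $2^{O(\nu/\log\log\nu)}$, positive integers $\sigma,L$ and integer triples $(s_i,b_i,c_i)$, $i=1,\dots,N$, with these properties.*

*(i) Each $s_i\ge7$, and $\sum_i s_i\le2^{O(\nu/\log\log\nu)}$.*

*(ii) If $s(I)=\sigma$, then $|I|=L$ and $c(I)\ge b(I)^2$.*

*(iii) The formula is satisfiable if and only if some $I$ has $s(I)=\sigma$ and $c(I)=b(I)^2$.*

The plan is to spread a truth assignment over a table of cells. Each of several *agents* sees a small part of the table, and its possible views become items. We must force the agents to agree.

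The square $b(I)^2$ provides a test of agreement for each cell. It also contains products of entries from different cells, which $c(I)$ must cancel. For that purpose the equation $s(I)=\sigma$ carries numbers between agents along *channels*. The sizes stay small because each channel is used many times.

Fix an integer $U\ge1$, and put

$$m_u=4^{U3^{u-1}}\quad(u=1,\dots,U),\qquad m=m_U.$$

A *cell* is a triple $\beta=(u,r,i)$ with *level* $u\in\{1,\dots,U\}$ and $r,i\in\{1,\dots,m\}$. Cells are ordered lexicographically. Cells with the same $(u,r)$ form a *row*. The *strips* of level $u$ are

$$\mathrm{Row}(u,r)=\{(u,r',i'):r'\equiv r \bmod m_u\},\qquad \mathrm{Col}(u,i)=\{(u,r',i'):i'\equiv i \bmod m_u\}.$$

Level $u$ has $2m_u$ strips of $m^2/m_u$ cells each, and every cell lies in two strips.

For each strip $S$, each cell $\beta=(u,r,i)\in S$ and each *index* $l\in\{1,\dots,m\}$, we create two *requests*, one *far* and one *near*. The *witness* of the far request is $\mathrm{Col}(u,l)$. The witness of the near request is $\mathrm{Row}(u,r)$. We write $S(e),\beta(e),l(e)$ for the strip, cell and index of request $e$. A strip of level $u$ has $2m^3/m_u$ requests.

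**Lemma 3.** *The requests can be assigned to $6m^3$ channels so that:*

*(a) each channel has at most one request of each level;*

*(b) for each strip $S$ of level $u$ and each $u'<u$, all requests of level $u'$ that share a channel with a request of $S$ have the same witness.*

**Proof.** Assign the levels in increasing order. When level $u$ is reached, let the *history* of a channel record, for each lower level, the witness of its request or the absence of a request. The number of histories is at most

$$\prod_{u'<u}(2m_{u'}+1)\le\prod_{u'<u}m_{u'}^2\le m_u.$$

Divide the channels with each history into as many bundles of size $2m^3/m_u$ as possible. Fewer than $2m^3$ channels are left over in all, so there are at least $2m_u$ bundles. Give each strip of level $u$ its own bundle, with one request on each channel. ∎

The *prerequisites* of a strip $S$ are the witnesses in Lemma 3(b). If $S=\mathrm{Col}(u,l)$, they also include $\mathrm{Col}(u',l)$ for every $u'<u$; this is well defined because $m_{u'}$ divides $m_u$. The *closure* of a set of strips is obtained by adding prerequisites repeatedly. A strip has at most two prerequisites on each lower level. By induction, the closure of a strip of level $u$ has at most $3^{u-1}$ members.

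There are two kinds of agents, each with a *family* of strips.

* For every ordered triple of strips, not necessarily distinct, there is a *checker*. Its family is the closure of the triple.
* For every channel there is a *broker*. Its family is the closure of the witnesses of the requests on that channel.

There are at most $4m$ strips, so the number $L$ of agents is at most $70m^3$.

An agent *holds* the cells of the strips in its family. A family has at most $3^U$ strips, each with at most $m^2/4^U$ cells. Hence **no agent holds more than $m^2$ of the $Um^2$ cells**. Let $\mu_\beta\ge1$ be the number of agents that hold $\beta$.

For each agent and each cell it holds, fix one strip of its family that contains the cell. We say the agent *routes* the cell through that strip. Let $J_e$ be the set of agents that route $\beta(e)$ through $S(e)$.

## 4. Enforcing Agreement with One Square

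Fix an integer $h\ge m^2$ with $Um^3h\ge8\nu$, and put $k=m/2$. A polynomial is *admissible* if it has degree less than $k$ and integer coefficients of absolute value at most $4^h$. An admissible $P$ satisfies $|P(l)|\le4^hm^k\le8^h$ for $l=1,\dots,m$. Put

$$y=2\cdot4^h+1,\qquad\Gamma=UL\,8^h.$$

Distinct admissible polynomials take distinct values at $y$, because the lowest nonzero coefficient of their difference is not divisible by $y$.

Give each variable of the formula its own address $(u,r,i,l,f)$, where $(u,r)$ is a row, $1\le i\le l\le k$ and $1\le f\le h$. There are at least $Um^3h/8$ addresses, which is enough. The variable *resides* in cell $(u,r,i)$. For $i\le k$, define

$$E_i(\zeta)=\prod_{1\le j\le k,\ j\ne i}(\zeta-j).$$

A polynomial $P$ placed in that cell gives the variable a truth value, namely the $f$th least significant bit of

$$\left\lfloor\,\left|\frac{P(l)}{E_i(i)E_l(l)}\right|\,\right\rfloor.$$

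An *option* of agent $j$ specifies an admissible polynomial $P^j_\beta$ for each cell $\beta$ that it holds. It must satisfy every clause whose variables all reside in these cells. It must also satisfy

$$P^j_{(u,r,i)}(l)=P^j_{(u,r,l)}(i) \tag{2}$$

whenever $j$ holds both cells. An option of a broker specifies in addition an integer $t^j$ with $|t^j|\le\Gamma$.

A *selection* consists of one option for each agent. The *load* of request $e$ is

$$x_e=\sum_{j\in J_e}P^j_{\beta(e)}(l(e)).$$

A selection is *balanced* if, on every channel, the broker's $t^j$ equals the sum of the loads. It *agrees on* $\beta$ if all holders of $\beta$ choose the same polynomial, which we then call $P_\beta$.

**Lemma 4.** *The formula is satisfiable if and only if some balanced selection agrees on every cell.*

**Proof.** A selection that agrees everywhere defines one truth assignment. This satisfies each clause, because some checker holds the cells of its variables.

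Conversely, take a satisfying assignment. For a row $(u,r)$ and $i\le l\le k$, let $\alpha_{il}=\alpha_{li}$ be the $h$-bit integer formed by the values at the addresses $(u,r,i,l,\cdot)$, with unused bits zero. For $i=1,\dots,m$, put

$$P_{(u,r,i)}(\zeta)=\sum_{i',l'=1}^k\alpha_{i'l'}E_{i'}(i)E_{l'}(\zeta).$$

The coefficients have absolute value at most $k^22^hm^{2k-2}\le4^h$. Condition (2) follows from the symmetry of $\alpha$. For $i,l\le k$ we have $P_{(u,r,i)}(l)=\alpha_{il}E_i(i)E_l(l)$, so the variables receive their assigned values. Let every agent use these polynomials. The loads on a channel sum to at most $\Gamma$ in absolute value, so the brokers can balance the selection. ∎

We now define $b$ and $c$. Put

$$\gamma_l=\prod_{1\le j\le m,\ j\ne l}\frac{y-j}{l-j}=(-1)^{m-l}\binom{y-1}{l-1}\binom{y-l-1}{m-l}.$$

These are integers, and by Lagrange interpolation

$$H(y)=\sum_{l=1}^m\gamma_lH(l)\quad\text{for every polynomial $H$ of degree less than }m. \tag{3}$$

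Each cell will receive a *place value* $\tau_\beta\in(0,1]$, to be chosen below.

Consider a request $e$ with cell $\beta=(u,r,i)$ and index $l$, and an agent $j$ whose family contains the witness of $e$. This agent can estimate the value at $l$ of the polynomial in a cell $\beta'=(u',r',i')$ as follows:

$$Q^j_e(\beta')=\begin{cases}P^j_{(u',r',l)}(i')&\text{if $e$ is far and }u'\le u,\\ P^j_{\beta'}(l)&\text{if $e$ is near and $\beta'$ is in the row of }\beta.\end{cases}$$

The agent holds the cells used here. In the far case its family contains $\mathrm{Col}(u',l)$ for all $u'\le u$, and in the near case it contains $\mathrm{Row}(u,r)$.

If $e$ is far, let $\mathrm{Pre}(e)$ consist of all cells in rows before the row of $\beta$. If $e$ is near, let it consist of the cells before $\beta$ in its own row. Agent $j$'s *price* for $e$ and its *estimate of the load* of $e$ are

$$\pi^j_e=2\tau_\beta\gamma_l\sum_{\beta'\in\mathrm{Pre}(e)}\tau_{\beta'}\mu_{\beta'}Q^j_e(\beta'),\qquad \hat x^j_e=|J_e|\,Q^j_e(\beta).$$

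Write $e'\prec e$ when $e'$ is on the same channel as $e$ and has lower level. With $j$ the broker of the channel, define the *charge*

$$c_e=\pi^j_e\Big(t^j-\sum_{e'\prec e}\hat x^j_{e'}\Big)-\sum_{e'\succ e}\ \sum_{j'\in J_{e'}}\pi^{j'}_e\,P^{j'}_{\beta(e')}(l(e')). \tag{4}$$

Every term is defined. The broker's family contains all witnesses on its channel. If $e'\succ e$, the witness of $e$ is a prerequisite of $S(e')$, so it lies in the family of every $j'\in J_{e'}$.

In (4) the broker pays the price of $e$ on the entire traffic of the channel. It deducts the traffic of lower levels itself, and the users at higher levels deduct their own.

With sums over $j$ running over the holders of $\beta$, set

$$V_\beta=\sum_jP^j_\beta(y),\qquad b=\sum_\beta\tau_\beta V_\beta,\qquad c=\sum_\beta\tau_\beta^2\mu_\beta\sum_jP^j_\beta(y)^2+\sum_ec_e. \tag{5}$$

Each term of $b$ and $c$ depends on the option of just one agent. Thus every option has a $b$-value and a $c$-value, and (5) gives their sums over a selection.

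Expanding the square gives $c-b^2=\sum_\beta\Delta_\beta$, where

$$\Delta_\beta=\tau_\beta^2\Big(\mu_\beta\sum_jP^j_\beta(y)^2-V_\beta^2\Big)+\sum_{e:\,\beta(e)=\beta}c_e-2\tau_\beta V_\beta\sum_{\beta'<\beta}\tau_{\beta'}V_{\beta'}. \tag{6}$$

**Lemma 5.** *If a balanced selection agrees on every cell before $\beta$, then*

$$\Delta_\beta=\tau_\beta^2\sum_{j<j'}\big(P^j_\beta(y)-P^{j'}_\beta(y)\big)^2,$$

*where the sum is over pairs of holders of $\beta$.*

**Proof.** The right side equals the first term of (6). We show that the other two terms cancel.

Every row before the row of $\beta$ is agreed upon and is held entirely by some checker. Its common polynomials therefore satisfy (2).

Let $e$ be a request with cell $\beta$ and index $l$. For $\beta'\in\mathrm{Pre}(e)$, every estimate $Q^j_e(\beta')$ equals $P_{\beta'}(l)$. This follows from agreement and (2) if $e$ is far, and from agreement alone if $e$ is near. So all prices in (4) have the same value,

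$$\pi_e=2\tau_\beta\gamma_l\sum_{\beta'\in\mathrm{Pre}(e)}\tau_{\beta'}\mu_{\beta'}P_{\beta'}(l).$$

If $e'\prec e$, the whole row of $\beta(e')$ precedes $\beta$. The same reasoning gives $\hat x^j_{e'}=x_{e'}$. Balance now yields

$$c_e=\pi_e\Big(t^j-\sum_{e'\prec e}x_{e'}-\sum_{e'\succ e}x_{e'}\Big)=\pi_ex_e.$$

No agreement on $\beta$ or on later cells has been assumed.

For a given strip and index, the far and near requests of $\beta$ have equal loads, and their sets $\mathrm{Pre}$ partition the cells before $\beta$. Each holder routes $\beta$ through exactly one strip. Consequently,

$$\sum_{e:\,\beta(e)=\beta}c_e=2\tau_\beta\sum_{l=1}^m\gamma_l\Big(\sum_{\beta'<\beta}\tau_{\beta'}\mu_{\beta'}P_{\beta'}(l)\Big)\Big(\sum_jP^j_\beta(l)\Big).$$

The product of the two parentheses is a polynomial in $l$ of degree at most $2k-2<m$. By (3), the expression equals $2\tau_\beta V_\beta\sum_{\beta'<\beta}\tau_{\beta'}V_{\beta'}$. ∎

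It remains to choose the place values. When (6) is written out, it has $m^{O(1)}$ terms. Each is the product of $\tau_\beta$, one further place value, and an integer of absolute value $2^{O(mh)}$. We can therefore fix a power of two $M=2^{O(mh)}$, independent of the place values, such that

$$|\Delta_\beta|\le M\tau_\beta\quad\text{for every selection and every cell.} \tag{7}$$

Give the first cell place value 1, and give the successor of $\beta$ place value $\tau_\beta^2/(4M)$.

**Lemma 6.** *A balanced selection has $c=b^2$ if it agrees on every cell, and $c>b^2$ otherwise.*

**Proof.** The first assertion follows from Lemma 5. For the second, let $\beta$ be the first cell of disagreement. Lemma 5 shows that all earlier terms $\Delta_{\beta'}$ vanish. It also gives $\Delta_\beta\ge\tau_\beta^2$, since two holders have different integer values at $y$. By (7), the later terms total at most $2M\cdot\tau_\beta^2/(4M)=\tau_\beta^2/2$ in absolute value. ∎

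## 5. A Knapsack Problem with Small Sizes

**Proof of Theorem 2.** We may suppose $\nu\ge4^6$. Take the largest $U$ for which $m^6\le\nu$, and let $h=\lceil8\nu/(Um^3)\rceil$. Then $U=\Theta(\log\log\nu)$ and $h\ge m^2$, and

$$m^3h\le8\nu/U+\sqrt\nu=O(\nu/\log\log\nu). \tag{8}$$

The items are the options of all agents. An agent holds at most $m^2$ cells, so

$$N\le L\,y^{km^2}(2\Gamma+1)=2^{O(m^3h)}.$$

Let $\tau$ be the last place value. Obtain $b_i$ by dividing the $b$-value of item $i$ by $\tau$, and $c_i$ by dividing its $c$-value by $\tau^2$. These are integers, because all place values are powers of $1/2$. The scaling preserves the sign of $c-b^2$. Since $\log_2(1/\tau)\le2^{Um^2}\log_2(4M)$, the integers have $2^{O(m^3h)}$ bits.

We next encode the balanced selections by one equation. Let $R=6m^3$. Each item has a vector in $\mathbb Z^R$ that records its contribution, on each channel, to the total load minus the broker's integer. The entries have absolute value at most $2\Gamma$.

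Put $Y=2L\Gamma+1$, and let $\phi_i$ be the inner product of the vector of item $i$ with $(1,Y,\dots,Y^{R-1})$. If $|I|=L$, then $|\phi(I)|<Y^R$, and $\phi(I)=0$ exactly when the vectors of $I$ sum to zero.

Number the agents $1,\dots,L$ and put $\Psi=2^LY^R$. For an item $i$ belonging to agent $j$, define

$$s_i=\phi_i+2^{j-1}Y^R+(N+8)\Psi,\qquad \sigma=(2^L-1)Y^R+L(N+8)\Psi.$$

The first two terms of $s_i$ total at most $\Psi$ in absolute value. Hence $s_i\ge7$, and $s(I)=\sigma$ forces $|I|=L$. Reduction modulo $Y^R$ then forces $\phi(I)=0$. What remains says that $L$ powers of two sum to $2^L-1$. That number has $L$ ones in binary, so the powers are distinct, and $I$ has one item from each agent.

Thus $s(I)=\sigma$ implies that $I$ is a balanced selection, and the converse is immediate. Properties (ii) and (iii) follow from Lemmas 4 and 6.

Finally, $Y=2^{O(h)}$ and $L,R=O(m^3)$. The sum of the sizes, and the time needed to list the items and compute their data, are therefore $2^{O(m^3h)}$. By (8), this proves (i) and the time bound. ∎

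## 6. Embedding the Knapsack Problem in a Tree

Let $g$ be a cost polynomial of degree at least two. Then $g'>0$ on $(0,\infty)$, and we can fix a rational $a>0$ with $g''(a)>0$. Put $\Lambda=g(4a)$. This will serve as the shadow price of a facility. In this section, constants implicit in $O$, $\Omega$ and $\Theta$ depend only on $g$ and $a$.

Take the output of Theorem 2. We may suppose $L\le N$ and $\sigma\le\sum_is_i$, since otherwise the formula is unsatisfiable. Put

$$r_i=s_i+1,\qquad n_0=\sum_i(r_i+1),\qquad B=1+\sum_i(|b_i|+|c_i|).$$

For a sufficiently large integer constant $D$, put

$$\eta=\frac1{Dn_0^2},\qquad K=\eta^{-2},\qquad\theta=\eta^5,\qquad\varepsilon=\frac{\theta}{B^3},\qquad a_i=a+\varepsilon b_i,$$

$$\kappa=2(K+L)g''(a)+2g''(\theta),\qquad\omega=\frac{\varepsilon^2g''(a)^2}{2\kappa}=\Theta(\varepsilon^2/K).$$

Choose rationals $\ell_i\in[3.5a,4a]$ such that

$$\big|\,r_ig(\ell_i)-\big(\Lambda s_i+g(a_i)-\omega c_i\big)\big|\le\frac{\omega}{10N}. \tag{9}$$

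This is possible. The value sought for $g(\ell_i)$ is $\Lambda-(\Lambda-g(a)+O(\theta))/r_i$ with $r_i\ge8$, while convexity gives $g(3.5a)\le\Lambda-(\Lambda-g(a))/6$. Bisection finds $\ell_i$ with $O(\log(n_0B))$ bits. We note for later use that

$$r_ig(\ell_i)=\Lambda s_i+g(a)+O(\theta),\qquad\Lambda-g(\ell_i)=\Omega(1/n_0). \tag{10}$$

The tree has unit weights and is built as follows.

* Two nodes $o,o'$ are joined by an arc of length $2\theta$. There are $K+L$ leaves at $o$ and $K$ leaves at $o'$, all on arcs of length $a-\theta$. These leaves, together with $o$ and $o'$, are the *anchor nodes*.
* For each item $i$, a node $u_i$ is joined to $o'$ by an arc of length $a_i-\theta$. There are $r_i$ leaves at $u_i$, on arcs of length $\ell_i$. The component of $G-\{o'\}$ containing $u_i$ is *branch $i$*.

The tree has $O(n_0^4)$ nodes, and no path has more than four arcs. Set $p=1+N+\sigma$, so that $p\le n_0$.

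A set $I$ with $s(I)=\sigma$ suggests a solution with $p$ facilities. For $i\notin I$, put a facility at $u_i$. For $i\in I$, put one at each leaf of branch $i$. Place the last facility at a point $x$, and let it serve the anchor nodes and the nodes $u_i$ with $i\in I$. Write $\Phi_I(x)$ for the cost of the nodes it serves. The best such arrangement costs

$$z_I=\sum_{i\notin I}r_ig(\ell_i)+\min_{x\in G}\Phi_I(x),$$

and $z^*\le z_I$. Define

$$\Phi_0=(2K+L)g(a)+2g(\theta),\qquad Z=\Phi_0-\Lambda\sigma+\sum_{i=1}^N\big(\Lambda s_i+g(a_i)-\omega c_i\big).$$

**Lemma 7.** *If $s(I)=\sigma$, then $\big|z_I-Z-\omega\,(c(I)-b(I)^2)\big|\le\omega/5$.*

**Proof.** Let $x$ lie on the arc $(o,o')$, at signed distance $t$ from its midpoint toward $o'$. Then

$$\Phi_I(x)=(K+L)g(a+t)+Kg(a-t)+g(\theta+t)+g(\theta-t)+\sum_{i\in I}g(a_i-t).$$

Expand this for $|t|\le\varepsilon B$, noting that $\varepsilon B\le\theta$. The terms in $g'(a)t$ cancel because $|I|=L$, and we obtain

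$$\Phi_I(x)=\Phi_0+\sum_{i\in I}g(a_i)-g''(a)\,\varepsilon\, b(I)\,t+\tfrac12\kappa t^2+O(K\varepsilon^3B^3).$$

The error is $O(K^2\theta\omega)=O(\eta\omega)$, and so is at most $\omega/10$ for large $D$.

The two terms involving $t$ have minimum $-\omega b(I)^2$, attained at $t^*=g''(a)\varepsilon b(I)/\kappa$. Since $\kappa\ge2g''(a)$, we have $|t^*|\le\varepsilon B/2$. At $t=\pm\varepsilon B$ these terms exceed their minimum by at least $\kappa\varepsilon^2/8\ge\omega$.

So the minimum of $\Phi_I$ over this interval is attained in its interior. By convexity on trees it is the minimum over $G$. It lies within $\omega/10$ of $\Phi_0+\sum_{i\in I}g(a_i)-\omega b(I)^2$. Adding (9) over $i\notin I$ and using $s(I)=\sigma$ proves the lemma. ∎

**Lemma 8.** *If $|X|\le p$ and $z(X)\le Z+\omega$, then $z(X)\ge z_I$ for some $I$ with $s(I)=\sigma$.*

**Proof.** Adding facilities cannot raise the cost, so suppose $|X|=p$. By the *own arc* of a leaf we mean its arc without the other endpoint. Own arcs are disjoint.

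Let $x_0$ be a facility nearest to $o'$. We first show that $d(x_0,o')\le\eta$. Otherwise, every anchor leaf without a facility on its own arc is at distance at least $a+\eta-3\theta\ge a+\eta/2$ from $X$. There are at least $2K+L-p\ge K$ such leaves, so

$$z(X)\ge(2K+L)g(a)+\frac{g'(a)}{2\eta}-O(n_0).$$

For large $D$ this exceeds $Z+\omega=(2K+L)g(a)+O(n_0)$, a contradiction.

Let $q_i$ be the number of facilities other than $x_0$ in branch $i$, and let $z_i$ be the cost of the nodes in that branch. Let $q_0$ count the remaining facilities other than $x_0$, and let $z_0$ be the cost of the anchor nodes. Define the *excesses*

$$\xi_0=z_0+\Lambda q_0-\Phi_0,\qquad\xi_i=z_i+\Lambda(q_i-r_i)-g(a)\quad(i\ge1).$$

Since $\sum_{i\ge0}q_i=N+\sigma$,

$$\sum_{i\ge0}\xi_i=z(X)-Z+O(N\theta)\le O(N\eta). \tag{11}$$

Let $I$ be the set of $i$ for which $x_0$ is a nearest facility to $u_i$. We bound the excesses from below.

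*Case I: the anchor nodes.* At most $q_0$ anchor leaves have a facility other than $x_0$ on their own arcs. The others are at distance at least $a-\theta$ from $X$, except that one of them may be closer by at most $\eta$ on account of $x_0$. As $K\theta\le\eta$, it follows that

$$\xi_0\ge q_0(\Lambda-g(a))-O(\eta).$$

*Case II: $i\in I$.* Here $d(X,u_i)\ge a-2\eta$. Suppose $\rho$ leaves of the branch have no facility on their own arcs. Each is at distance at least $\ell_i+a-2\eta\ge4.25a$ from $X$. The point $x_0$ is on none of the own arcs of this branch, so $q_i\ge r_i-\rho$. We have

$$\xi_i\ge\rho\,\big(g(4.25a)-\Lambda\big)+\Lambda(q_i-r_i+\rho)-O(\eta).$$

Thus $\xi_i\ge-O(\eta)$, and $\xi_i=\Omega(1)$ unless $\rho=0$ and $q_i=r_i$.

*Case III: $i\notin I$.* No facility outside the branch is closer to $u_i$ than $x_0$ is. So a facility $x_1$ nearest to $u_i$ lies in the branch, and $x_1\ne x_0$. Suppose $\rho$ leaves of the branch have no facility other than $x_1$ on their own arcs. Then $x_1$ is a nearest facility to each of them, and $q_i\ge1+r_i-\rho$.

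If $\rho=0$, then $\xi_i\ge\Lambda-g(a)$. If $\rho=1$, the leaf and $u_i$ together cost at least $2g(\ell_i/2)\ge2g(a)$, so $\xi_i\ge g(a)$.

If $\rho\ge2$, any two of the $\rho$ leaves are $2\ell_i$ apart, and by convexity they together cost at least $2g(\ell_i)$. Averaging over pairs gives $z_i\ge\rho g(\ell_i)$. By (10),

$$\xi_i\ge(r_i-\rho)\big(\Lambda-g(\ell_i)\big)+\Lambda(q_i-1-r_i+\rho)-O(\theta).$$

In all three subcases $\xi_i\ge-O(\eta)$, and $\xi_i=\Omega(1/n_0)$ unless $\rho=r_i$ and $q_i=1$.

Every excess is at least $-O(\eta)$. By (11), every excess is then at most $O(N\eta)=O(1/(Dn_0))$. For large $D$ this leaves only one possibility:

* $q_0=0$;
* $q_i=r_i$ for $i\in I$;
* $q_i=1$ and $z_i\ge r_ig(\ell_i)$ for $i\notin I$.

Counting facilities gives $s(I)=\sigma$. All facilities other than $x_0$ lie in branches, so $x_0$ is a nearest facility to every anchor node. Therefore

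$$z(X)\ge\sum_{i\notin I}r_ig(\ell_i)+\Phi_I(x_0)\ge z_I.\qquad∎$$

## 7. Worst-Case Performance of Any Algorithm

**Proof of Theorem 1(b).** Given a formula, apply Theorem 2 and build the tree of Section 6.

If the formula is satisfiable, Lemma 7 gives $z^*\le Z+\omega/5$. If it is not, every $I$ with $s(I)=\sigma$ has $c(I)-b(I)^2\ge1$, and Lemmas 7 and 8 give $z^*\ge Z+4\omega/5$. A solution of $\mathrm{Loc}(g)$ with $\delta=\omega/2$ therefore decides satisfiability.

The construction time and the input length $\lambda$ are both $2^{O(\nu/\log\log\nu)}$. In particular, $\log\lambda\cdot\log\log\log\lambda=O(\nu)$. An algorithm with running time $\lambda^{o(\log\log\log\lambda)}$ would thus decide satisfiability in time $2^{o(\nu)}$, contrary to ETH. ∎

**Corollary 1.** *Assume ETH. The problem of deciding whether $p$ points of a tree achieve a weighted sum of squared distances at most a given rational belongs to NP, but is neither in P nor NP-complete.*

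**Proof.** A partition as in Lemma 1 is a certificate. Its cost can be computed exactly by minimizing, for each part, a quadratic on each arc. The reduction above, with threshold $Z+\omega/2$, shows that the problem is not in P. If it were NP-complete, Theorem 1(a) would decide satisfiability in time $2^{O(\log^2\nu)}$. ∎

**Corollary 2.** *Assume ETH, and let $g$ be a cost polynomial of degree at least two. No polynomial algorithm can produce, for every instance of $\mathrm{Loc}(g)$, a finite set of rational candidate points that contains a solution within the tolerance.*

**Proof.** Insert the candidates as nodes of weight zero and apply the algorithm of Tamir (1996). This would solve $\mathrm{Loc}(g)$ in polynomial time. ∎

The lower bound concerns exact or highly accurate solutions, with data written in binary. Applying Tamir's algorithm to a fine grid solves $\mathrm{Loc}(g)$ in time polynomial in $\lambda$, $1/\delta$ and the magnitudes of the data. Theorem 1(b) says that under ETH the last two quantities cannot be replaced by their logarithms when $g$ is nonlinear. The two bounds in Theorem 1 do not match, and the correct order of the exponent, between $\log\log\log\lambda$ and $\log\lambda$, remains open.
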